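\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{defi}{Definition}
\theoremstyle{remark}
\newtheorem{obs}{Remark}[section]

\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A short convergence proof for fully discrete schemes for monotone optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the discounted infinite horizon control problem with monotone controls and bounded Lipschitz data. Philipp, Aragone and Parente showed that its discretization with step $h$ and linear finite elements of size $k$, on a polyhedron invariant under the Euler step, has an error of order $(h+\frac{k}{\sqrt h})^\gamma$, where $\gamma$ is the usual H\"older exponent of the value function.

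We give a short, self-contained proof of this theorem. Reading interpolation as unbiased random rounding, we compare the discrete and the continuous costs directly, with one application of Gronwall's inequality. Neither the regularity of the value function nor the shape regularity of the mesh is used.

An example with $\gamma=1$ shows that the term $\frac{k}{\sqrt h}$ is attained.
\end{abstract}

\section{Introduction}

We give a new proof of the error estimate of Philipp, Aragone and Parente \cite[Theorem 3.1]{PAP} for the monotone optimal control problem (see \cite{BJ}).

Let $\Omega\subset\RR^\nu$ be open. For $a\in[0,1]$, denote by $\calA(a)$ the set of non-decreasing functions $\alpha:[0,\infty)\to[a,1]$. A control $\alpha$ and a point $x\in\Omega$ determine a trajectory through
\begin{equation}
\dot y(t)=g(y(t),\alpha(t)),\qquad y(0)=x. \label{dyn}
\end{equation}
As in \cite{PAP}, all trajectories are supposed to remain in $\Omega$. Given $\lambda>0$, the cost and the value function are
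\[
J(x,\alpha)=\int_0^\infty f(y(t),\alpha(t))e^{-\lambda t}\dd t,
\qquad
u(x,a)=\inf_{\alpha\in\calA(a)}J(x,\alpha).
\]
The data are bounded and Lipschitz: for some positive constants $L_g,M_g,L_f,M_f$, all $x,\bar x\in\Omega$ and all $a,\bar a\in[0,1]$,
\begin{align}
\|g(x,a)-g(\bar x,\bar a)\|&\le L_g(\|x-\bar x\|+|a-\bar a|), & \|g(x,a)\|&\le M_g, \label{condg}\\
|f(x,a)-f(\bar x,\bar a)|&\le L_f(\|x-\bar x\|+|a-\bar a|), & |f(x,a)|&\le M_f. \label{condf}
\end{align}
The order of convergence is expressed through the exponent
\begin{equation}
\left\{\begin{array}{ll}
\gamma=1 & \text{if } L_g<\lambda,\\[1mm]
\gamma=\lambda/L_g & \text{if } L_g>\lambda,\\[1mm]
\gamma\in(0,1)\text{ arbitrary} & \text{if } L_g=\lambda.
\end{array}\right. \label{gamma}
\end{equation}

\subsection{Discretization of time and controls}

The same step $h>0$ is used for time and for the values of the control, with
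\begin{equation}
1/h \text{ an integer},\qquad \lambda h<1. \label{condh}
\end{equation}
In particular $h\le1$. We write $I_h=\{0,h,2h,\dots,1\}$ and $I_h(a)=I_h\cap[a,1]$.

\subsection{The fully discrete problem}

Let $\Omega_k\subset\Omega$ be a polyhedron, triangulated by simplices of diameter at most $k$ with nodes $x^1,\dots,x^N$. We require it to be invariant under the Euler step:
\begin{equation}
x+hg(x,a)\in\Omega_k\qquad\forall x\in\Omega_k,\ \forall a\in I_h. \label{inv}
\end{equation}
Let $W_k$ be the space of functions $w:\Omega_k\times I_h\to\RR$ that, in the first variable, are continuous and affine on each simplex. An operator $A_k^h:W_k\to W_k$ is specified by the nodal values
\begin{equation}
(A_k^hw)(x^i,a)=\min_{b\in I_h(a)}\bigl\{(1-\lambda h)\,w(x^i+hg(x^i,a),b)+hf(x^i,a)\bigr\}. \label{scheme}
\end{equation}
It contracts the supremum norm by the factor $1-\lambda h$. Its unique fixed point $u_k^h$ is the fully discrete solution.

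\begin{obs}
All of these hypotheses are standing assumptions of \cite{PAP}. That paper also asks that the meshes be shape regular and quasi-uniform and that they exhaust $\Omega$. We do not need these three conditions.
\end{obs}

The result to be proved is Theorem \ref{main}, which bounds $|u-u_k^h|$ by a multiple of $(h+\frac{k}{\sqrt h})^\gamma$. The proof in \cite{PAP}, the only earlier one known to us, passes through three finite horizon problems. It takes the time discretization error from \cite{PAP2} and treats the space error by mollification. We instead run the Markov chain behind \eqref{scheme} alongside a trajectory of \eqref{dyn}. Up to time $1$ the chain makes about $1/h$ orthogonal rounding errors of size at most $k$, which accounts for the term $k/\sqrt h$. A monotone control has total variation at most $1$, which accounts for the term $h$.

\begin{obs}
The ingredients are known; our contribution is to combine them into one comparison that gives the whole theorem. The Markov chain reading of such schemes is classical \cite{KD}. It is mentioned in \cite[Remark 1.4]{PAP}, but is not used there for the estimate. Coupling a noisy trajectory with a deterministic one goes back to Fleming's work on vanishing viscosity (see \cite[Section 1.2]{CD}). For numerical schemes, this idea has been used by Delarue and Lagouti\`ere \cite{DL} for transport equations and by Averboukh \cite{Av} for continuous time chains on lattices. The closest instance is the work of Akian and Liu \cite{AL} on a semi-Lagrangian scheme for the minimum time problem, under semiconcavity assumptions. The comparison of Euler and exact costs by Gronwall's inequality is standard \cite[Chapter VI]{BCD}, as is the use of bounded variation of the controls to get first order in time \cite{Fa}. The integral \eqref{omega} comes from the usual proof that $u$ is H\"older continuous \cite[Chapter III]{BCD}.
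\end{obs}

Section 2 describes the Markov chain. Section 3 contains the statement of the theorem and the comparison lemma, and section 4 completes the proof. An example, which the proof does not need, is given in section 5, and section 6 contains the conclusions.

\section{The associated Markov chain problem}

For each $z\in\Omega_k$ fix a simplex containing $z$. Let $p_i(z)$ be the barycentric coordinates of $z$ in that simplex, with $p_i(z)=0$ at all other nodes. These numbers form a probability vector, and
\begin{equation}
\sum_i p_i(z)\,x^i=z,\qquad \sum_i p_i(z)\,w(x^i,b)=w(z,b)\quad\forall w\in W_k,\ \forall b\in I_h. \label{bary}
\end{equation}

\begin{defi}
Fix $(x,a)\in\Omega_k\times I_h$ and put $Z_0=x$, $a_0=a$. For $n=0,1,\dots$ proceed as follows.
\begin{enumerate}
\item Given the past, draw a node $X_n$, equal to $x^i$ with probability $p_i(Z_n)$.
\item Put $Z_{n+1}=X_n+hg(X_n,a_n)$. This point is in $\Omega_k$ by \eqref{inv}.
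\item Choose $a_{n+1}\in I_h(a_n)$ as a function of $X_0,\dots,X_n$.
\end{enumerate}
A rule $\pi$ for the choices in the third step is called a \emph{policy}. Its cost is
\[
J_k^h(\pi)=\EE\sum_{n=0}^\infty h(1-\lambda h)^nf(X_n,a_n).
\]
\end{defi}

\begin{lem}\label{rep}
We have $u_k^h(x,a)=\min_\pi J_k^h(\pi)$.
\end{lem}

\begin{proof}
Both $Z_n$ and $a_n$ are known before $X_n$ is drawn. Using \eqref{bary}, and then the fixed point equation at the node $X_n$, we get
\[
\EE\,u_k^h(Z_n,a_n)=\EE\,u_k^h(X_n,a_n)\le h\,\EE f(X_n,a_n)+(1-\lambda h)\,\EE\,u_k^h(Z_{n+1},a_{n+1}).
\]
Multiply by $(1-\lambda h)^n$ and sum over $n$. Since $u_k^h$ is bounded, this gives $u_k^h(x,a)\le J_k^h(\pi)$. Equality holds if $a_{n+1}$ is always a minimizer in \eqref{scheme} for $w=u_k^h$ at $(X_n,a_n)$.
\end{proof}

\section{Main result. Convergence of the fully discrete problem}

\begin{teo}[{\cite[Theorem 3.1]{PAP}}]\label{main}
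In the setting of section 1, assume \eqref{condg}, \eqref{condf}, \eqref{condh} and \eqref{inv}, and let $\gamma$ be as in \eqref{gamma}. Then
\[
|u(x,a)-u_k^h(x,a)|\le M\Bigl(h+\frac{k}{\sqrt h}\Bigr)^\gamma\qquad\forall x\in\Omega_k,\ \forall a\in I_h,
\]
where $M$ depends only on $\lambda,L_g,M_g,L_f,M_f$ and $\gamma$.
\end{teo}

We shall bound the error by a multiple of
\begin{equation}
\omega(\eps)=\int_0^\infty e^{-\lambda t}\min\{1,\eps e^{L_gt}\}\dd t,\qquad\text{where } \eps=h+\frac{k}{\sqrt h}. \label{omega}
\end{equation}

\subsection{A preliminary result}

\begin{lem}\label{comp}
Let $\pi$ be a policy starting from $(x,a)$. Let $\alpha\in\calA(a)$ be a possibly random control whose restriction to each interval $[nh,(n+1)h)$ is determined by $X_0,\dots,X_n$ and satisfies
\begin{equation}
a_n\le\alpha(t)\le a_{n+1}+h. \label{match}
\end{equation}
Then $|J_k^h(\pi)-\EE J(x,\alpha)|\le C\omega(\eps)$, where $C$ depends only on $\lambda,L_g,M_g,L_f,M_f$.
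\end{lem}

\begin{proof}
Let $y$ solve \eqref{dyn} for each realization of $\alpha$. For $t\ge0$ write $n=\lfloor t/h\rfloor$ and
\[
X(t)=X_n,\qquad \beta(t)=a_n,\qquad \delta(t)=a_{n+1}-a_n,\qquad D(t)=\EE\|X(t)-y(t)\|.
\]
On a bounded time interval there are only finitely many realizations, so $D$ is measurable and locally bounded. By \eqref{match}, and because $(a_n)$ is non-decreasing in $[0,1]$,
\begin{equation}
|\alpha-\beta|\le h+\delta,\qquad \delta\ge0,\qquad \int_0^\infty\delta\dd t\le h. \label{controls}
\end{equation}

\emph{Trajectories.} By the construction of the chain,
\[
X(t)-y(t)=\sum_{j=0}^n(X_j-Z_j)+\int_0^{nh}\bigl(g(X,\beta)-g(y,\alpha)\bigr)\dd s-\int_{nh}^tg(y,\alpha)\dd s.
\]
Each $X_j-Z_j$ has norm at most $k$ and, by \eqref{bary}, mean zero given $X_0,\dots,X_{j-1}$. These vectors are therefore orthogonal in $L^2$, and
\[
\EE\Bigl\|\sum_{j=0}^n(X_j-Z_j)\Bigr\|\le k\sqrt{n+1}\le\frac{k}{\sqrt h}\,(1+t).
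\]
Together with \eqref{condg} and \eqref{controls}, this yields
\[
D(t)\le c\,\eps(1+t)+L_g\int_0^tD(s)\dd s,\qquad c=1+L_g+M_g.
\]
Gronwall's inequality, applied to $D+c\eps/L_g$, gives
\begin{equation}
D(t)\le c\,(1+1/L_g)\,\eps e^{L_gt}. \label{gron}
\end{equation}

\emph{Costs.} We have $J_k^h(\pi)=\EE\int_0^\infty\theta(t)f(X,\beta)\dd t$, where $\theta(t)=(1-\lambda h)^{\lfloor t/h\rfloor}$. Both $\theta(t)$ and $e^{-\lambda t}$ have integral $1/\lambda$ on $[0,\infty)$. Both lie below $\min\{1,e^{-\lambda(t-h)}\}$, whose integral is $h+1/\lambda$. Hence their distance in $L^1$ is at most $2h$. By \eqref{condf} and \eqref{controls},
\begin{align*}
|J_k^h(\pi)-\EE J(x,\alpha)|
&\le 2M_fh+\EE\int_0^\infty e^{-\lambda t}\bigl(L_f|\alpha-\beta|+|f(X,\beta)-f(y,\beta)|\bigr)\dd t\\
&\le 2M_fh+L_f\Bigl(\frac h\lambda+h\Bigr)+\int_0^\infty e^{-\lambda t}\min\{2M_f,L_fD(t)\}\dd t.
\end{align*}
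The last integral is at most a constant times $\omega(\eps)$, by \eqref{gron}. So are the other two terms, since $h\le\min\{1,\eps\}\le\lambda\,\omega(\eps)$.
\end{proof}

\section{Proof of Theorem \ref{main}}

\begin{proof}
First take a policy $\pi$ that attains the minimum in Lemma \ref{rep}, and put $\alpha(t)=a_{\lfloor t/h\rfloor}$. Every realization of $\alpha$ belongs to $\calA(a)$ and satisfies \eqref{match}. By Lemma \ref{comp},
\[
u(x,a)\le\EE J(x,\alpha)\le u_k^h(x,a)+C\omega(\eps).
\]
Conversely, take any $\alpha\in\calA(a)$, and put $a_0=a$ and $a_n=h\lfloor\alpha(nh)/h\rfloor$ for $n\ge1$. Since $a\in I_h$ and $\alpha$ is non-decreasing, this is a policy $\pi$ and \eqref{match} holds. By the two lemmas,
\[
u_k^h(x,a)\le J_k^h(\pi)\le J(x,\alpha)+C\omega(\eps).
\]
Taking the infimum over $\alpha$, we conclude that $|u(x,a)-u_k^h(x,a)|\le C\omega(\eps)$. It remains to bound $\omega(\eps)$.
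\begin{itemize}
\item $L_g\le\lambda$. Here $\gamma L_g<\lambda$, and the inequality $\min\{1,r\}\le r^\gamma$ gives
\[
\omega(\eps)\le\frac{\eps^\gamma}{\lambda-\gamma L_g}.
\]
\item $L_g>\lambda$. Here $\gamma=\lambda/L_g<1$, and the substitution $r=\eps e^{L_gt}$ gives
\[
\omega(\eps)=\frac{\eps^\gamma}{L_g}\int_\eps^\infty\frac{\min\{1,r\}}{r^{1+\gamma}}\dd r\le\frac{\eps^\gamma}{L_g}\Bigl(\frac1{1-\gamma}+\frac1\gamma\Bigr).
\]
\end{itemize}
This proves the theorem.
\end{proof}

\subsection{On the choice of $h$ and $k$}

The two rates recorded in \cite{PAP} follow at once. The error is $O(k^{\gamma/2})$ when $h$ is comparable to $k$. It is $O(k^{2\gamma/3})$ when $h$ is comparable to $k^{2/3}$, the choice that balances the two terms of $\eps$.

\section{Example}

The optimality of the last rate is asserted in \cite{PAP}, with a reference to the techniques of Gonz\'alez and Tidball \cite{GT}. For $\gamma=1$ it can be read off the chain. Take $\Omega=\RR^2$, $\lambda=1$ and
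\[
g(x,a)=\varphi(\|x\|)\,\bigl(1,\tfrac12\bigr),\qquad f(x,a)=\min\{1,|2x_2-x_1|\},
\]
where $\varphi$ equals $1$ on $[0,3]$, vanishes on $[5,\infty)$ and is affine on $[3,5]$. We may take $L_g=\sqrt5/4<\lambda$. The trajectory from the origin stays on the line $x_1=2x_2$, so $u(0,a)=0$.

Let $1/h\ge2$ be an integer and let $\sigma=h/m$, with $m$ an odd positive integer. Let $\Omega_k\supset[-6,6]^2$ be a square made of cells of the grid $\sigma\mathbb Z^2$, each cut along a diagonal. Then $k=\sqrt2\,\sigma$ and \eqref{inv} holds.

Start the chain at the origin. While $\|X_n\|\le3$, the point $Z_{n+1}$ is the midpoint of a vertical edge. Thus $X_{n+1}-X_n=(h,\frac{h\pm\sigma}2)$, each sign having probability $\frac12$. These steps have length at most $\sqrt2\,h$. For $n\le2/h$ we therefore have $f(X_n,a_n)=\min\{1,\sigma|B_n|\}$, where $B_n$ is a simple random walk.

Since $\EE B_n^2=n$ and $\EE B_n^4\le3n^2$, the Paley--Zygmund inequality shows that $|B_n|\ge\sqrt n/2$ with probability at least $3/16$. In the sum defining $J_k^h$, keep only the $1/h$ terms with $1/h\le n<2/h$. For these $(1-h)^n\ge1/16$, and Lemma \ref{rep} gives
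\[
u_k^h(0,a)-u(0,a)\ge\frac1{16}\cdot\frac3{16}\cdot\frac{\sigma}{2\sqrt h}=\frac{3}{512\sqrt2}\,\frac{k}{\sqrt h}.
\]
For $h=m^{-2}$ the error is thus exactly of order $k^{2/3}$, and for $m=1$ it is exactly of order $k^{1/2}$. In particular, a bound of order $h+k$, such as the one stated in \cite{FN} for problems without the monotonicity constraint, cannot hold under the hypotheses of Theorem \ref{main}.

\section{Conclusions}

The estimate of \cite{PAP} has been obtained, in all three cases of \eqref{gamma}, from one comparison between a policy of the chain and a monotone control. The argument dispenses with the finite horizon problems, the semi-discrete solution and the results of \cite{PAP2}. It uses no regularity of value functions, no mollification and no interpolation error estimate, and there is no auxiliary parameter to optimize.

The data are evaluated only at nodes and along trajectories of \eqref{dyn}. For this reason the proof applies directly on $\Omega$, whereas the mollification in \cite{PAP} is carried out for $\Omega=\RR^\nu$ and the general case is referred to a perturbation of the domain.

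\end{document}
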